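\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newcommand{\mtx}{\mathbf}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\In}{In}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Max-Flow Theorem for Column-Coded\\ Matrix Multiplication in Hierarchical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a hierarchical computing system, the factors of a matrix product reach the workers through submasters that hold only a part of each, and the results return over links that may be slow. For codes that combine the columns of each factor linearly, we determine exactly when the product can be decoded, for every tree, all storage budgets and every straggler pattern. The answer is a max-flow theorem in which each link carries a Young diagram and the Littlewood--Richardson rule replaces flow conservation. Over the reals, one random code attains the maximum flow for all patterns, so it has the least computation time in this class for every realization of the delays. For sufficiently tall inputs over a finite field, the converse extends to nonlinear schemes whose worker outputs depend only on the product. These include every scheme that decodes from the minimum number of outputs. With fixed link capacities and a free block size, the criterion becomes a flow of positive semidefinite matrices with bounded rank, norm and trace, which a linear program decides. For two-level systems with equal group budgets and one product per worker, we evaluate it in closed form. The cut-set bound is not tight in general.
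\end{abstract}

\section{Introduction}

Coded computation protects a distributed job against slow workers by assigning redundant tasks, so that the output can be decoded from the results that arrive first \cite{Lee18}. For the product of two matrices, polynomial codes \cite{Yu17} settle the basic case. If the factors are cut into $p$ and $q$ column blocks and each worker multiplies one coded block of each, then any $pq$ results suffice and fewer do not.

Real clusters are not flat. Park, Lee, Sohn, Suh and Moon \cite{Park18} modeled racks as groups of workers, each served by a submaster, and asked how a code can take advantage of this structure. They concatenated a maximum distance separable (MDS) code across the groups with MDS codes inside the groups, and bounded the expected latency. For a matrix product, their scheme gives the whole first factor to every group, and it has no use for a group that has not finished its subtask. They did not determine how well the best code can do.

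The difficulty is that the inputs must also cross the hierarchy. If a submaster receives $a$ coded blocks of one factor and $b$ of the other, its group can produce at most $ab$ independent results, however many workers it has. One might hope that such counts and the link capacities are the only obstacles, as in linear network coding. They are not. Results of different groups can be forced to be dependent, for reasons that involve several levels of the tree at once. This paper finds all the obstacles for codes that combine columns linearly.

\subsection{Contribution}

We assign to each node a Young diagram that fits in a rectangle given by its two storage budgets. The diagram of a parent must occur in the Littlewood--Richardson product of the diagrams of its children. We call such an assignment a \emph{flow} and prove the following.

\begin{itemize}
\item No column-linear scheme delivers more independent results to the master than the maximum flow. For tall inputs over a finite field, the same bound holds for nonlinear schemes whose worker outputs depend only on the product (Theorem~\ref{thm:lower}).
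\item Over the reals or a large finite field, a random code that does not know the straggler pattern attains the maximum flow (Theorem~\ref{thm:upper}). The two resulting latency bounds coincide for every realization of the delays.
\item With fixed link capacities and a free block size, the criterion is the same over every field. It asks for a flow of positive semidefinite matrices whose \emph{rank} is limited by the storage for the first factor, whose \emph{norm} is limited by the storage for the second, and whose \emph{trace} is limited by the link capacity (Theorem~\ref{thm:matrix}).
\item For the two-level system of \cite{Park18}, with equal but arbitrary group budgets and one product per worker, the maximum flow has a closed form (Theorem~\ref{thm:closed}).
\item The cut-set condition is not sufficient. It becomes sufficient, at any depth, with twice as many results and three times the storage (Theorem~\ref{thm:cut}).
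\end{itemize}

\subsection{Related Work}

Product codes \cite{Lee17}, polynomial codes \cite{Yu17} and the scheme of \cite{Park18} are all column-linear. The closest work on unequal storage is that on bivariate polynomial codes \cite{Has21}. It treats a flat system, and its overhead-free variants require each worker to hold either one block of a factor or the whole of a factor. Codes that split the inner dimension \cite{Dutta20,Yu20} wait for fewer workers but download more than the size of the product. Our converse does not cover them. Random encoding of the two factors is mentioned in \cite{Yu17}, and our submasters use random linear network coding \cite{Ho06}.

For a single level, the underlying linear algebra is known in another language. Belkale \cite{Belkale06} shows that generic translates of diagram-shaped spaces of matrices are independent exactly when a product of Schubert classes is nonzero; see also \cite{Vakil06}. Full rectangles are covered by Schofield's theory of general quiver representations \cite{Schofield92}. In a tree, a group spans a space that is neither diagram-shaped nor generic, and we show that diagrams still govern it. To our knowledge, the theorem for trees, the nonlinear converse and the consequences for coded computation are new.

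We use the solution of Horn's problem \cite{Klyachko98,KT99,Fulton00} and the classification of scalar sums of projections \cite{KRS02,KRS03}. Such sums were related to Littlewood--Richardson coefficients in \cite{BLR}. Three proof ideas are borrowed. The Fourier argument of Appendix~\ref{app:fourier} resembles the one for one-way communication of XOR functions \cite{MO09}. The bijection in Appendix~\ref{app:construct} is a version of the pictures of \cite{Zel81}. The critical-point argument of Appendix~\ref{app:closed} is familiar from frame potentials \cite{CF09}.

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$ and $\langle \mtx M,\mtx N\rangle=\tr(\mtx M^T\mtx N)$. For subspaces $U\subseteq\F^p$ and $V\subseteq\F^q$, the space $U\otimes V$ consists of the $p\times q$ matrices with columns in $U$ and rows in $V$.

A \emph{diagram} is a nonincreasing sequence $\lambda=(\lambda_1,\lambda_2,\dots)$ of nonnegative integers with finite sum $|\lambda|$. We identify it with its set of cells $\{(i,j):1\le j\le\lambda_i\}$. Its transpose is $\lambda'$, and $a\times b$ is the rectangle with $a$ rows and $b$ columns. We write $\lambda\in\mu^1*\dots*\mu^m$ if the Schur function $s_\lambda$ occurs in $s_{\mu^1}\cdots s_{\mu^m}$. This implies $|\lambda|=\sum_i|\mu^i|$ and $\mu^i\subseteq\lambda$. The operation $*$ is associative and commutative, and it respects transposition.

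\section{Hierarchical Coded Computation\\ with Limited Storage}

\subsection{System Model}

The task is to compute $\mtx C=\mtx A^T\mtx B$ for $\mtx A\in\F^{d\times p}$ and $\mtx B\in\F^{d\times q}$ over a field $\F$. We assume $d\ge\max(p,q)$, so $\mtx C$ can be any $p\times q$ matrix. The system is a rooted tree of depth $h$. The root $o$ is the master, the leaves are workers, and the other nodes are submasters.

Node $v$ has a \emph{budget} $(a_v,b_v)$ of positive integers. It holds $\mtx A_v\in\F^{d\times a_v}$ and $\mtx B_v\in\F^{d\times b_v}$, each computed from the corresponding matrix of its parent. The budget may stand for memory or for downlink bandwidth. The master holds $\mtx A$ and $\mtx B$, so $(a_o,b_o)=(p,q)$.

A \emph{packet} is one field element sent by a node to its parent. A packet sent by a worker $w$ is a \emph{result}, and is a function of $(\mtx A_w,\mtx B_w)$. A packet $e$ sent by a submaster is a function of the set $\In(e)$ of packets that the submaster had received when $e$ left. A \emph{pattern} $\D$ is a finite set of delivered packets together with the sets $\In(e)$. It records all slow workers and slow links. A scheme \emph{decodes} if the packets that reach the master determine $\mtx C$ for all inputs.

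Draw an arc from each member of $\In(e)$ to $e$. A set of results is \emph{routable} if vertex-disjoint paths join its members to packets received by the master. A \emph{load} assigns an integer $r_w\ge0$ to each worker, and $r_v$ denotes the sum over the workers beneath $v$. A load is routable if some routable set has $r_w$ results from each worker $w$. In a \emph{static} pattern, each node $v\ne o$ delivers $c_v$ packets, and each packet of a submaster may depend on everything it receives. A load is then routable exactly when $r_v\le c_v$ for all $v\ne o$.

We consider two classes of schemes. In the converse, both may be designed with knowledge of $\D$.
\begin{itemize}
\item A scheme is \emph{column-linear} if $\mtx A_w=\mtx A_v\mtx X_w$ and $\mtx B_w=\mtx B_v\mtx Y_w$ for each child $w$ of each node $v$, each result of a worker $w$ is a linear form in $\mtx A_w^T\mtx B_w$, and the submasters combine packets linearly.
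\item A scheme is \emph{product-determined} if every result depends on $(\mtx A,\mtx B)$ only through $\mtx C$. Its maps are otherwise arbitrary.
\end{itemize}
The second class contains the first. Over a finite field it also contains \emph{every} scheme that decodes from a pattern with only $pq$ results. Indeed, the map from these results to $\mtx C$ is a surjection between sets of the same size, so it is a bijection.

In practice each column stands for a block of columns. For a static pattern, the system at \emph{block size} $\sigma\times\tau$ is obtained by multiplying $p$ and all $a_v$ by $\sigma$, multiplying $q$ and all $b_v$ by $\tau$, and multiplying all $c_v$ by $\sigma\tau$. A column-linear scheme can be applied blockwise at every block size.

\subsection{Proposed Coding Scheme}

All coefficients are drawn independently at random, once. Each node $v$ sends $\mtx A_v\mtx X_w$ and $\mtx B_v\mtx Y_w$ to its child $w$, where $\mtx X_w$ and $\mtx Y_w$ are random. Result $e$ of worker $w$ is the single inner product
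\[
(\mtx A_w\mtx x_e)^T(\mtx B_w\mtx y_e)
\]
with random vectors $\mtx x_e$ and $\mtx y_e$. Each packet $e$ of a submaster is a random linear combination of $\In(e)$. The master solves a linear system as soon as it has $pq$ independent packets.

\subsection{Flows of Diagrams}

A \emph{flow} assigns a diagram $\lambda^v\subseteq a_v\times b_v$ to every node $v$, in such a way that
\begin{equation}\label{eq:flow}
\lambda^v\in\lambda^{w_1}*\dots*\lambda^{w_m}
\end{equation}
whenever $v$ is not a worker and $w_1,\dots,w_m$ are its children. Its load is $r_w=|\lambda^w|$, so that $r_v=|\lambda^v|$ for all $v$. The \emph{maximum flow} of a pattern is
\[
\Phi(\D)=\max\{|\lambda^o| : \text{the load of the flow is routable}\}.
\]
Keeping only the sizes of the diagrams gives the cut-set constraints $r_v\le a_vb_v$.

The following example shows what the sizes miss. Let $p=q=3$. Two submasters have budgets $(2,3)$ and $(3,2)$. Each has one worker with budget $(1,2)$ and one with budget $(2,1)$, and each of these workers returns two results. A fifth worker, attached to the master, returns one. All nine results are delivered, and every cut-set constraint holds.

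Now $(2)*(1,1)=\{(3,1),(2,1,1)\}$. In a flow of value nine, the budgets force $(3,1)$ at the first submaster and $(2,1,1)$ at the second. The product of two diagrams has a member inside a rectangle only if one of them fits in the rotated complement of the other. The complement of $(3,1)$ in $3\times3$ is $(3,2)$, which does not contain $(2,1,1)$. Hence $\Phi<9$. By Theorem~\ref{thm:lower} below, no scheme of any kind decodes over a finite field when $d>9$.

Neither level causes this failure alone. Without the submaster budgets, both groups could use $(3,1)$. Without the worker budgets, the second group could use $(2,2)$.

\section{Latency Analysis}

We first recall the solution of Horn's problem. Call nonincreasing vectors $\mu^1,\dots,\mu^m,\lambda\in\R^N$ \emph{compatible} if there are Hermitian matrices with spectra $\mu^i$ whose sum has spectrum $\lambda$. For $I=\{i_1<\dots<i_n\}$, let $\pi(I)=(i_n-n,\dots,i_1-1)$. The following facts are due to Klyachko and to Knutson and Tao \cite{Klyachko98,KT99}; see \cite{Fulton00}.

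\begin{itemize}
\item The vectors are compatible if and only if $\sum_j\lambda_j=\sum_{i,j}\mu^i_j$ and
\begin{equation}\label{eq:horn}
\sum_{j\in J}\lambda_j\le\sum_{i=1}^m\sum_{j\in I_i}\mu^i_j
\end{equation}
for all subsets $I_1,\dots,I_m,J$ of $[N]$ of equal size with $\pi(J)\in\pi(I_1)*\dots*\pi(I_m)$.
\item Diagrams with at most $N$ rows are compatible if and only if $\lambda\in\mu^1*\dots*\mu^m$.
\item For $m=2$, the compatible triples form a projection of the cone of hives, which has $O(N^2)$ variables and linear inequalities.
\end{itemize}

\begin{lemma}\label{lem:basic}
(a) If two tuples of diagrams satisfy $\lambda\in\mu^1*\dots*\mu^m$, then so do their row-wise sums, and so do their unions of rows. In particular, the relation survives replacing every cell by a $\sigma\times\tau$ rectangle.

(b) If $\lambda\in\mu^1*\dots*\mu^m$ and $\kappa\subseteq\lambda$, then $\kappa\in\nu^1*\dots*\nu^m$ for some $\nu^i\subseteq\mu^i$.

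(c) Compatible vectors in $\R^{\sigma N}$ give compatible vectors in $\R^N$ when consecutive runs of $\sigma$ entries are averaged.
\end{lemma}
\begin{IEEEproof}
(a) The conditions for compatibility are linear, which gives sums. Transposition turns sums into unions.

(b) The linear map that sends $s_\lambda$ to the sum of all $s_\kappa$ obtained by deleting one corner cell is a derivation \cite[Sec.~I.5]{Mac95}. Apply it to $s_{\mu^1}\cdots s_{\mu^m}$. No terms cancel, so the claim holds when $|\kappa|=|\lambda|-1$. Then iterate.

(c) Replace each index $j$ of a set $I$ by the run $(j-1)\sigma+1,\dots,j\sigma$. This replaces each cell of $\pi(I)$ by a $\sigma\times\sigma$ square. By (a), each inequality \eqref{eq:horn} for the averaged vectors is a multiple of one for the original vectors.
\end{IEEEproof}

Let the computation and communication delays have any joint distribution. Let the nodes choose when to transmit by any rule that does not depend on the data. The exponential model of \cite{Park18} is one instance. Write $\D_t$ for the pattern of packets delivered by time $t$, and put
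\begin{equation}\label{eq:T}
T^\star=\min\{t:\Phi(\D_t)=pq\}.
\end{equation}
We show that $T^\star$ is both a lower bound and an upper bound on the optimal total computation time.

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
Fix a tree, budgets and a pattern $\D$.

(a) In a column-linear scheme over any field, the master receives at most $\Phi(\D)$ independent linear forms in $\mtx C$.

(b) Let $\F$ be finite and $d>\max(p,q)^2$. In a product-determined scheme, the tuple of packets received by the master takes at most $|\F|^{\Phi(\D)}$ values.

In both cases, decoding requires $\Phi(\D)=pq$.
\end{theorem}

The proof uses two lemmas. Call subspaces $U_v\subseteq\F^p$ and $V_v\subseteq\F^q$ \emph{nested} if those of each child lie in those of its parent. The first lemma finds linear structure in a nonlinear scheme.

\begin{lemma}\label{lem:fourier}
For a product-determined scheme over a finite field, there are nested subspaces with
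\[
\dim U_v\le a_v+p^2/d,\qquad \dim V_v\le b_v+q^2/d,
\]
such that every result of a worker $w$ is determined by the values $\langle\mtx M,\mtx C\rangle$ for $\mtx M\in U_w\otimes V_w$.
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:fourier}.
\end{IEEEproof}

\begin{lemma}\label{lem:wedge}
Over any field, take nested subspaces with $\dim U_v\le a_v$ and $\dim V_v\le b_v$. Suppose that a linearly independent list of matrices consists of $r_w$ members of $U_w\otimes V_w$ for each worker $w$. Then there is a flow with load $r$.
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:wedge}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
In case (a), write $\mtx A_v=\mtx A\mtx G_v$ and $\mtx B_v=\mtx B\mtx G'_v$, and let $U_v$ and $V_v$ be the column spaces of $\mtx G_v$ and $\mtx G'_v$. In case (b), take the subspaces of Lemma~\ref{lem:fourier}. Their dimensions are within the budgets because $d>\max(p,q)^2$. For a result $e$ of worker $w$, put $W_e=U_w\otimes V_w$.

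We define two matroids on the set $E$ of results; see \cite{Schrijver03} for the three classical theorems used here. A set $S$ is independent in the first matroid if one can choose linearly independent members of the spaces $W_e$, one for each $e\in S$. By Rado's theorem, the rank function is
\begin{equation}\label{eq:rado}
\mathrm{rk}_1(S)=\min_{J\subseteq S}\Big(\dim\sum_{e\in J}W_e+|S\setminus J|\Big).
\end{equation}
The independent sets of the second matroid are the routable sets. By Menger's theorem, $\mathrm{rk}_2(S)$ is the least size of a set of packets that meets every path from $S$ to the master.

By Lemma~\ref{lem:wedge}, a set that is independent in both matroids has at most $\Phi(\D)$ members. The matroid intersection theorem therefore gives a set $S$ with
\[
\mathrm{rk}_1(S)+\mathrm{rk}_2(E\setminus S)\le\Phi(\D).
\]
Take $J$ attaining \eqref{eq:rado}, and a smallest set $\Gamma$ of packets separating $E\setminus S$ from the master. Tracing arcs backward from the master and stopping at $\Gamma$, we reach no result outside $S\cup\Gamma$. So the master's packets are determined by the packets in $\Gamma$, the results in $S\setminus J$, and $\dim\sum_{e\in J}W_e$ linear forms in $\mtx C$. These are at most $\Phi(\D)$ field elements, which proves (b). In case (a), all the dependences are linear.
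\end{IEEEproof}

\subsection{Upper Bound}

The next lemma is the converse of Lemma~\ref{lem:wedge}. It holds in every characteristic.

\begin{lemma}\label{lem:construct}
Let $\F$ be infinite, and take a flow with load $r$. Select $r_w$ results of each worker $w$. The coefficients $\mtx X_v,\mtx Y_v,\mtx x_e,\mtx y_e$ of the proposed scheme can be chosen so that the selected results are independent linear forms in $\mtx C$.
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:construct}.
\end{IEEEproof}

\begin{theorem}\label{thm:upper}
Draw the coefficients of the proposed scheme uniformly from a finite set $\Omega\subseteq\F$. For each pattern $\D$, the master receives $\Phi(\D)$ independent linear forms in $\mtx C$ with probability at least $1-(3h+1)pq/|\Omega|$. If $\F=\R$ and the coefficients are Gaussian, then with probability one this holds for all patterns simultaneously.
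\end{theorem}
\begin{IEEEproof}
Take a maximum flow and disjoint paths that route its load. Consider the $\Phi(\D)\times pq$ coefficient matrix of the packets at the ends of these paths. Its entries are polynomials in the random coefficients. They have degree at most $h+1$ in the coefficients for each factor and at most $h-1$ in those used to combine packets, so their degree is at most $3h+1$.

Give the combining coefficients the value one along the paths and zero elsewhere. Choose the others by Lemma~\ref{lem:construct} over the algebraic closure of $\F$. The matrix then has full row rank. Hence one of its maximal minors is a nonzero polynomial of degree at most $(3h+1)pq$, and the Schwartz--Zippel lemma gives the first claim. For the second, name each packet by its sender and serial number. There are countably many patterns, and each fails with probability zero.
\end{IEEEproof}

\begin{corollary}\label{cor:latency}
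Over $\R$, almost every choice of the proposed code decodes at time $T^\star$ for every transmission rule and every realization of the delays. Under the same rule, no column-linear scheme decodes earlier. Neither does any product-determined scheme over a finite field with $d>\max(p,q)^2$.
\end{corollary}

\subsection{Evaluation of the Maximum Flow}

For a static pattern, a \emph{matrix flow} is a family of positive semidefinite Hermitian $p\times p$ matrices $\mtx H_v$ with the following properties. The root has $\mtx H_o=q\mtx I$, the matrix of every node other than a worker is the sum of those of its children, and every $v\ne o$ satisfies
\begin{equation}\label{eq:matrix}
\rank\mtx H_v\le a_v,\quad \|\mtx H_v\|\le b_v,\quad \tr\mtx H_v\le c_v .
\end{equation}
Here $\|\cdot\|$ is the operator norm.

\begin{theorem}\label{thm:matrix}
Fix a tree with $n$ nodes, budgets and a static pattern.

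(a) If a matrix flow exists, then over every field a column-linear scheme decodes at some block size.

(b) If none exists, then no column-linear scheme decodes at any block size over any field. Moreover, there is a constant $M$, depending only on the tree, budgets and capacities, such that no product-determined scheme over a finite field decodes at block size $\sigma\times\tau$ when $d\ge M\max(\sigma,\tau)$.

(c) A linear program with $O(np^2)$ variables and constraints decides whether a matrix flow exists.
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:matrix}.
\end{IEEEproof}

In part (b), the inputs need only a fixed aspect ratio, however large the blocks are.

We next solve the two-level system explicitly. Let $\Sigma_m$ be the set of numbers $x$ such that $x\mtx I$ is a sum of $m$ orthogonal projections on $\C^N$ for some $N\ge1$. Kruglyak, Rabanovich and Samo\u{\i}lenko determined this set \cite{KRS02,KRS03}. Put $x_0=0$ and $x_{j+1}=m/(m-x_j)$, stopping if $x_j=m$. Then
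\begin{equation}\label{eq:sigma}
\Sigma_m=\{x_j,\,m-x_j\}_{j\ge0}\cup\{x\in\mathbb Q:x(m-x)\ge m\}.
\end{equation}
For example, $\Sigma_2=\{0,1,2\}$ and $\Sigma_3=\{0,1,\frac32,2,3\}$.

Fix $a\le p$ and $b\le q$, and let $\phi(x)=\min(q,bx)$. For $m\ge1$, let $x^-\le ma/p\le x^+$ be the nearest points of $\Sigma_m$ on the two sides of $ma/p$. Write $ma/p=\theta x^-+(1-\theta)x^+$, with $\theta=1$ if the two points coincide. Define $\rho_0=0$ and
\begin{equation}\label{eq:rho}
\rho_m=p\,\big[\theta\,\phi(x^-)+(1-\theta)\,\phi(x^+)\big].
\end{equation}

\begin{theorem}\label{thm:closed}
Consider a two-level system with $n_2$ submasters of budget $(a,b)$, whose workers have budget $(1,1)$ and return at most one result each. Let $\ell_i$ be the largest number of results of group $i$ that can be routed in $\D$, ordered so that $\ell_1\ge\dots\ge\ell_{n_2}$. Then
\begin{equation}\label{eq:closed}
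\Phi(\D)=\min_{0\le m\le n_2}\Big(\rho_m+\sum_{i>m}\ell_i\Big).
\end{equation}
In particular, let $\alpha=a/p$ and $\beta=b/q$. If $m$ groups deliver $ab$ results each and the others deliver none, then $\Phi(\D)=pq$ if and only if
\begin{equation}\label{eq:threshold}
\Sigma_m\cap[1/\beta,\;m\alpha]\ne\emptyset .
\end{equation}
The least such $m$ is $\lceil1/(\alpha\beta)\rceil$ or $\lceil1/(\alpha\beta)\rceil+1$.
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:closed}.
\end{IEEEproof}

Both values occur. If every group stores $9/20$ of each factor, any five complete groups suffice. A polynomial code across the groups must round both fractions down to $1/3$, and needs nine. If $p=q=5$ and $a=b=3$, three groups return $27$ results but $\rho_3=24$, so four groups are needed.

The budgets of \cite{Park18} are $a=p=k_1$, $b=1$ and $q=k_2$. In this case $\rho_m=k_1\min(k_2,m)$, and the master decodes exactly when
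\[
\sum_i\min(\ell_i,k_1)\ge k_1k_2 .
\]
This is the recovery condition of a partial-MDS code \cite{BHH13}. The concatenated decoder of \cite{Park18} needs $k_2$ groups with $\ell_i\ge k_1$.

Finally, we compare the maximum flow with the cut-set condition, which asks for a routable load of total $pq$ with $r_v\le a_vb_v$. Even a total close to $2pq$ may not be enough. Attach to the master $q-1$ workers with budget $(p,1)$ and $p-1$ workers with budget $(1,q)$. They can return $2pq-p-q$ results within these constraints. In a column-linear scheme, all of them lie in $\F^p\otimes V+U\otimes\F^q$ for proper subspaces $U$ and $V$, so $\Phi<pq$. Such losses do not accumulate with the depth.

\begin{theorem}\label{thm:cut}
Suppose that no child has a larger $a$ or $b$ than its parent. Suppose also that some routable load has $r_o\ge2pq$ and $r_v\le a_vb_v$ for all $v\ne o$. If the budgets of all nodes other than the master are tripled, then $\Phi(\D)=pq$.
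\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:cut}.
\end{IEEEproof}

\section{Decoding Complexity}

Table~\ref{tab:compare} compares the schemes in the two-level system of Theorem~\ref{thm:closed}. For the bivariate code, a group is treated as one worker that computes its products in a prescribed order, and only the overhead-free variants are listed.

\begin{table}[t]
\caption{Schemes for groups with equal budgets}
\label{tab:compare}
\centering
\begin{tabular}{lll}
\hline\hline
Scheme & Group budget & Decodes from\\
\hline
Hierarchical \cite{Park18} & $(p,1)$ & $q$ complete groups\\
Bivariate \cite{Has21} & $a\in\{1,p\}$ or & $pq$ results, each group\\
 & $b\in\{1,q\}$ & working in order\\
Proposed & any $(a,b)$ & every pattern for which\\
 & & \eqref{eq:closed} equals $pq$\\
\hline\hline
\end{tabular}
\end{table}

The proposed code is optimal in computation time, and we make no such claim for decoding cost. Let $k=pq$ and apply the code blockwise. The master inverts a $k\times k$ matrix once, in $O(k^3)$ operations, and then spends $O(k)$ operations per entry of the product. This cost does not grow with $d$, whereas the work of the workers does. It is nevertheless higher than that of the codes in \cite{Park18,Yu17}. We do not know whether a code with a fast decoder attains $\Phi$ on every tree. The limits of schemes that are not product-determined also remain open.

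\appendices

\section{Proof of Lemma \ref{lem:fourier}}\label{app:fourier}

Let $\psi$ be a nontrivial additive character of $\F$. For a result $e$ and a value $y\in\F$, let $f_{e,y}(\mtx C)$ be the indicator that $e$ equals $y$. Expand it as
\[
f_{e,y}(\mtx C)=\sum_{\mtx M\in\F^{p\times q}}\hat f_{e,y}(\mtx M)\,\psi(\langle\mtx M,\mtx C\rangle).
\]
Let $\mathcal M_v$ be the union of the supports of the $\hat f_{e,y}$, over all $y$ and all results $e$ of workers in the subtree of $v$. Let $U_v$ and $V_v$ be the spans of the columns and of the rows of the matrices in $\mathcal M_v$. These spaces are nested. Since $\mathcal M_w\subseteq U_w\otimes V_w$, the results of $w$ are determined as claimed.

It remains to bound the dimensions. Fix $\mtx A$ of rank $p$. Then
\[
f_{e,y}(\mtx A^T\mtx B)=\sum_{\mtx M}\hat f_{e,y}(\mtx M)\,\psi(\langle\mtx A\mtx M,\mtx B\rangle).
\]
The map $\mtx M\mapsto\mtx A\mtx M$ is injective, so this is the Fourier expansion of the left side as a function of $\mtx B$. If $e$ comes from the subtree of $v$, this function of $\mtx B$ is determined by $\mtx A_v$. Hence $\mtx A_v$ determines the set $\mtx A\mathcal M_v$, and with it the subspace $\mtx AU_v$ of $\F^d$.

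Let $u=\dim U_v$. As $\mtx A$ ranges over the matrices of rank $p$, the space $\mtx AU_v$ ranges over all $u$-dimensional subspaces of $\F^d$. There are at least $|\F|^{u(d-u)}$ of these, while $\mtx A_v$ takes at most $|\F|^{da_v}$ values. Thus $u(d-u)\le da_v$, which gives $u\le a_v+p^2/d$. The bound for $V_v$ is symmetric.

\section{Proof of Lemma \ref{lem:wedge}}\label{app:wedge}

We first pass to $\C$. Choose a $p\times a_v$ matrix $\mtx G_v$ whose columns span $U_v$ for each $v\ne o$, and put $\mtx G_o=\mtx I$. By nestedness, $\mtx G_w=\mtx G_v\mtx X_w$ for each child $w$ of $v$. Define $\mtx G'_v$ and $\mtx Y_w$ from the spaces $V_v$ in the same way. The listed matrices have the form $\mtx G_w\mtx Z_e\mtx G_w'^{\,T}$. Their independence says that a certain minor is nonzero. This minor is an integer polynomial in the entries of the $\mtx X_v$, $\mtx Y_v$ and $\mtx Z_e$. It is not the zero polynomial, so it is nonzero at some complex point. We may therefore assume $\F=\C$.

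We use the skew Cauchy decomposition \cite[Ex.~6.11]{FH91},
\begin{equation}\label{eq:cauchy}
\textstyle\bigwedge^{n}(U\otimes V)=\displaystyle\bigoplus_{|\lambda|=n}\mathbb S_\lambda U\otimes\mathbb S_{\lambda'}V ,
\end{equation}
where $\mathbb S_\lambda$ is the Schur functor. It is natural in $U$ and $V$, and the summand for $\lambda$ vanishes unless $\lambda\subseteq\dim U\times\dim V$. Let $E_\lambda$ be the summand for $U=\C^p$ and $V=\C^q$.

As a representation of $\mathrm{GL}_p$, the space $E_\lambda$ is a sum of copies of the irreducible representation $\mathbb S_\lambda\C^p$, whose character is $s_\lambda$. The exterior product is $\mathrm{GL}_p$-equivariant. By Schur's lemma, the projection of $E_{\mu^1}\wedge\dots\wedge E_{\mu^m}$ to $E_\lambda$ is therefore zero unless $\lambda\in\mu^1*\dots*\mu^m$.

Let $\omega_v$ be the exterior product of the listed matrices that belong to workers in the subtree of $v$. It lies in $\bigwedge^{r_v}(U_v\otimes V_v)$. By naturality, its component in $E_\lambda$ vanishes unless $\lambda\subseteq a_v\times b_v$.

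We choose the diagrams from the root down, so that $\omega_v$ has a nonzero component in $E_{\lambda^v}$. This is possible at the root, because independence gives $\omega_o\ne0$. Suppose that $\lambda^v$ has been chosen, and let $w_1,\dots,w_m$ be the children of $v$. Then $\omega_v=\pm\,\omega_{w_1}\wedge\dots\wedge\omega_{w_m}$. Expand each factor by \eqref{eq:cauchy}. Some product of components, one from each factor, has a nonzero projection to $E_{\lambda^v}$. Take the labels of these components as $\lambda^{w_1},\dots,\lambda^{w_m}$. They satisfy \eqref{eq:flow}, fit in their rectangles, and have sizes $r_{w_i}$.

\section{Proof of Lemma \ref{lem:construct}}\label{app:construct}

\emph{Step 1: a nonzero determinant.}
Let $\lambda\in\mu*\nu$ and $D=\lambda\setminus\mu$. We claim that, over every field,
\begin{equation}\label{eq:det}
\det\big(X_{ik}Y_{jl}\big)_{(i,j)\in D,\;(k,l)\in\nu}
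\end{equation}
is a nonzero polynomial in the variables $X_{ik}$ and $Y_{jl}$.

Let $D_{\ge j}$ be the part of $D$ in columns $j,j+1,\dots$. By the Littlewood--Richardson rule in the form of \cite{Stembridge02}, there is a filling $T$ of $D$ with $\nu_k$ entries equal to $k$ that has the following properties. Its rows increase weakly and its columns increase strictly. If $\kappa^j_k$ counts the entries $k$ in $D_{\ge j}$, then $\kappa^j$ is a diagram for every $j$. Define
\[
f(i,j)=(k,\kappa^j_k),\qquad\text{where }k=T(i,j).
\]
Each value occurs at most once in a column. Hence $f$ is a bijection from $D$ to $\nu$, and $f(D_{\ge j})=\kappa^j$.

Suppose that a bijection $g=(g_1,g_2)$ contributes the same monomial to \eqref{eq:det} as $f=(T,f_2)$. Then $g_1$ and $T$ take the same multiset of values on each row of $D$. Likewise, $g_2$ and $f_2$ take the same multiset of values on each column. Fix $j$ and $k$, and let $N_g$ and $N_f$ count the cells of $g(D_{\ge j})$ and of $\kappa^j$ in the first $k$ rows.

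The sets $g(D_{\ge j})$ and $\kappa^j$ have equally many cells in every column, and those of $\kappa^j$ are at the top. So $N_g\le N_f$, column by column. On the other hand, $T$ increases along each row of $D$, so it puts as few values at most $k$ as possible in the columns from $j$ on. So $N_g\ge N_f$, row by row.

Equality therefore holds in every one of these comparisons, for all $j$ and $k$. The column comparisons give $g(D_{\ge j})=f(D_{\ge j})$ for all $j$, so $g$ and $f$ have the same image on each column of $D$. The row comparisons give $g_1=T$. As $T$ is injective on columns, $g=f$. The monomial of $f$ thus has coefficient $\pm1$.

\emph{Step 2: merging two lists.}
Say that a list of $|\mu|$ matrices \emph{has shape} $\mu$ if their entries in the cells of $\mu$ form an invertible square matrix. Let $\mathcal L$ be a list of $a\times b$ matrices of shape $\mu$, and let $\mathcal L'$ be a list of $a'\times b'$ matrices of shape $\nu$. Let $\lambda\in\mu*\nu$ with $\lambda\subseteq a\times b$. We claim that there are matrices $\mtx P,\mtx Q,\mtx X,\mtx Y$ such that the joint list
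\[
\mtx P\mathcal L\mtx Q^T,\ \ \mtx X\mathcal L'\mtx Y^T
\]
of $a\times b$ matrices has shape $\lambda$.

First suppose that the two lists consist of the matrix units $\mtx E_{ij}$ for the cells of $\mu$ and of $\nu$. Take identity matrices for $\mtx P$ and $\mtx Q$. The square matrix in question is block triangular, and its determinant is \eqref{eq:det} up to sign. By Step~1, it is nonzero for some $\mtx X_0$ and $\mtx Y_0$.

In general, we may replace each list by another basis of its span. So assume that $\mathcal L$ has one member $\mtx Z_{ij}$ for each $(i,j)\in\mu$, and that $\mtx Z_{ij}-\mtx E_{ij}$ is supported outside $\mu$. For $\epsilon\ne0$, put
\[
\mtx P=\mathrm{diag}(\epsilon^{-2\mu_i-1})_{i\in[a]},\qquad
\mtx Q=\mathrm{diag}(\epsilon^{2j})_{j\in[b]}.
\]
These multiply cell $(i,j)$ by $\epsilon^{2(j-\mu_i)-1}$. The exponent is negative inside $\mu$ and positive outside. Hence $\mtx P\mtx Z_{ij}\mtx Q^T$, divided by its $(i,j)$ entry, is a polynomial in $\epsilon$ with constant term $\mtx E_{ij}$.

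Define $\mtx P'$ and $\mtx Q'$ from $\nu$ in the same way, and take $\mtx X=\mtx X_0\mtx P'$ and $\mtx Y=\mtx Y_0\mtx Q'$. After the same rescaling of the members, the determinant is a polynomial in $\epsilon$ with nonzero constant term. Since $\F$ is infinite, it is nonzero for some $\epsilon\ne0$.

\emph{Step 3: induction on the tree.}
Each selected result in the subtree of $v$ has the form $\langle\mtx Z,\mtx A_v^T\mtx B_v\rangle$. We choose the coefficients so that the list of these matrices $\mtx Z$ has shape $\lambda^v$. At a worker $w$ we have $\mtx Z=\mtx x_e\mtx y_e^T$, and we take the matrix units of the cells of $\lambda^w$.

Passing from a child $w$ to its parent replaces $\mtx Z$ by $\mtx X_w\mtx Z\mtx Y_w^T$. Let $v$ have children $w_1,\dots,w_m$. By associativity, there is a chain $\emptyset=\eta^0\subseteq\dots\subseteq\eta^m=\lambda^v$ with $\eta^i\in\eta^{i-1}*\lambda^{w_i}$. Apply Step~2 along this chain. At each stage, absorb $\mtx P$ and $\mtx Q$ into the matrices $\mtx X_w$ and $\mtx Y_w$ of the children already merged. This gives shape $\lambda^v$. At the root, a list that has a shape is linearly independent.

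\section{Proof of Theorem \ref{thm:matrix}}\label{app:matrix}

For $\epsilon\ge0$, let $\mathcal P_\epsilon$ be the set of families of nonincreasing nonnegative vectors $\lambda^v\in\R^p$ with the following properties. The root has $\lambda^o=(q,\dots,q)$, the vectors of the children of each node are compatible with the vector of that node, and every $v\ne o$ satisfies
\[
\sum_{j>a_v}\lambda^v_j\le\epsilon,\qquad
\lambda^v_1\le b_v+\epsilon,\qquad
\sum_j\lambda^v_j\le c_v .
\]
By \eqref{eq:horn}, each $\mathcal P_\epsilon$ is compact, and $\mathcal P_0$ is a rational polytope.

The spectra of a matrix flow form a point of $\mathcal P_0$. Conversely, a point of $\mathcal P_0$ gives a matrix flow from the root down. Once $\mtx H_v$ is fixed, compatibility provides matrices for the children whose sum has the spectrum of $\mtx H_v$, and a common unitary conjugation makes the sum equal to $\mtx H_v$. Writing each sum as a sequence of two-term sums, with one hive for each, proves (c).

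For (a), take a rational point of $\mathcal P_0$ and multiply it by a common denominator $\tau$. The result is a flow of full value at block size $1\times\tau$. If $\F$ is infinite, Theorem~\ref{thm:upper} finishes the proof.

If $\F$ is finite, let $\mathbb K_1$ and $\mathbb K_2$ be its extensions of degrees $N$ and $N+1$, inside the extension $\mathbb K$ of degree $N(N+1)$. The degrees are coprime, so the products of a basis of $\mathbb K_1$ with a basis of $\mathbb K_2$ form a basis of $\mathbb K$. View $N$ columns of $\mtx A$ as one column over $\mathbb K_1$, and $N+1$ columns of $\mtx B$ as one column over $\mathbb K_2$. The inner product of two such columns is an element of $\mathbb K$ whose coordinates are the entries of the block product. Run the code for block size $1\times\tau$ over $\mathbb K$, with the coefficients for $\mtx A$ taken from $\mathbb K_1$ and those for $\mtx B$ taken from $\mathbb K_2$. The minor in the proof of Theorem~\ref{thm:upper} is nonzero at some such point once $|\F|^N$ exceeds its degree. Over $\F$, this is a column-linear scheme at block size $N\times(N+1)\tau$.

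For (b), suppose that $\mathcal P_0$ is empty. By compactness, $\mathcal P_\epsilon$ is empty for some $\epsilon\in(0,1]$. Put $M=p^2q^2/\epsilon$. Suppose that a product-determined scheme decodes at block size $\sigma\times\tau$ with $d\ge M\max(\sigma,\tau)$. Run the proof of Theorem~\ref{thm:lower} with the dimensions from Lemma~\ref{lem:fourier} in place of the budgets. It gives diagrams that satisfy \eqref{eq:flow}, with $\sigma p\times\tau q$ at the root. The diagram of $v\ne o$ has at most $\sigma a_v+\sigma^2p^2/d$ rows, at most $\tau b_v+\tau^2q^2/d$ columns, and at most $\sigma\tau c_v$ cells.

Average the rows in runs of $\sigma$ and divide by $\tau$. The vectors remain compatible by Lemma~\ref{lem:basic}(c). The first entry at $v$ is at most $b_v+\tau q^2/d$. Every row had length at most $\tau q$, so the entries after position $a_v$ sum to at most $\sigma p^2q/d$. We obtain a point of $\mathcal P_\epsilon$, a contradiction. For a column-linear scheme the error terms are absent, and we obtain a point of $\mathcal P_0$.

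\section{Proof of Theorem \ref{thm:closed}}\label{app:closed}

Every diagram with $n$ cells occurs in the product of $n$ single cells. So $\Phi(\D)$ is the largest size of a diagram $\lambda\subseteq p\times q$ with $\lambda\in\mu^1*\dots*\mu^{n_2}$, where $\mu^i\subseteq a\times b$ and $|\mu^i|\le\ell_i$.

Apply Lemmas~\ref{lem:wedge} and~\ref{lem:construct} over $\C$ to the tree whose leaves are the groups, and then apply \eqref{eq:rado}. This gives
\[
\Phi(\D)=\max_{U_i,V_i}\ \min_{J\subseteq[n_2]}\Big(\dim\sum_{i\in J}U_i\otimes V_i+\sum_{i\notin J}\ell_i\Big),
\]
where $\dim U_i=a$ and $\dim V_i=b$. Generic subspaces maximize all these dimensions at once. By the same two lemmas, the maximum for $|J|=m$ is
\[
R_m=\max\{|\lambda|:\lambda\subseteq p\times q,\ \lambda\in\mu^1*\dots*\mu^m\},
\]
where the $\mu^i$ range over the diagrams inside $a\times b$. To prove \eqref{eq:closed}, we show that $R_m$ and $\rho_m$ both equal
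\[
\Psi=\max\ \tr\phi(\mtx S),\qquad \mtx S=\mtx P_1+\dots+\mtx P_m ,
\]
where the maximum is over orthogonal projections $\mtx P_i$ of rank $a$ on $\C^p$.

\emph{Step 1: some maximizer $\mtx S$ commutes with every $\mtx P_i$.}
Replace $\phi$ by a smooth strictly concave function $\tilde\phi$, and take a maximizer. Conjugating $\mtx P_i$ by $e^{t\mtx K}$ and differentiating gives $\tr(\tilde\phi'(\mtx S)[\mtx K,\mtx P_i])=0$ for all skew-Hermitian $\mtx K$. Thus $\mtx P_i$ commutes with $\tilde\phi'(\mtx S)$. As $\tilde\phi'$ is injective, $\mtx P_i$ commutes with $\mtx S$. Now let $\tilde\phi$ tend to $\phi$ uniformly on $[0,m]$, and use compactness. In particular, every eigenvalue of this maximizer lies in $\Sigma_m$.

\emph{Step 2: $\Psi=\rho_m$.}
Let $\chi$ be the affine function that agrees with $\phi$ at $x^-$ and $x^+$. If these points coincide, take a supporting line there. By concavity, $\phi\le\chi$ on $\Sigma_m$ and $\phi\ge\chi$ on $[x^-,x^+]$. The eigenvalues of any $\mtx S$ have mean $ma/p$, so Step~1 gives $\Psi\le p\,\chi(ma/p)=\rho_m$.

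For $x\in\Sigma_m$, take $m$ projections with sum $x\mtx I$ and form the direct sum of their $m$ cyclic reorderings. Each of the new projections has rank $x/m$ times the dimension. Combine copies of these families for $x^-$ and $x^+$, with dimensions in the rational proportion $\theta:(1-\theta)$. For a suitable $\sigma$, we obtain projections of rank $\sigma a$ on $\C^{\sigma p}$ whose sum has only the eigenvalues $x^\pm$. By Lemma~\ref{lem:basic}(c), there are projections of rank $a$ on $\C^p$ whose sum has its spectrum in $[x^-,x^+]$. Hence $\Psi\ge\rho_m$.

\emph{Step 3: $R_m\le\Psi$.}
Realize $\mu^1,\dots,\mu^m,\lambda$ as the spectra of $\mtx H_1,\dots,\mtx H_m$ and of their sum. Then $\mtx H_i\preceq b\mtx P_i$ for some projection $\mtx P_i$ of rank $a$. So $\lambda_j$ is at most $b$ times the $j$th largest eigenvalue of $\mtx S$. It is also at most $q$. Thus $|\lambda|\le\tr\phi(\mtx S)$.

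\emph{Step 4: $R_m\ge\Psi$.}
We use the following form of saturation \cite[Thm.~0.2]{Belkale06}. Let the $\mu^i$ have at most $n$ rows, and let $N$ and $L$ be positive integers. If $(N\mu^1)*\dots*(N\mu^m)$ has a member inside $n\times NL$, then $\mu^1*\dots*\mu^m$ has a member inside $n\times L$.

Take an eigenspace of the maximizer from Step~1, with dimension $n$ and eigenvalue $x$. On it, the $\mtx P_i$ are projections of some ranks $a_i$, and their sum is $x\mtx I$. We find diagrams $\mu^i\subseteq a_i\times b$ whose product has a member of size $n\phi(x)$ inside $n\times q$. Multiplying the projections by $nb$ shows that the rectangle $n\times nbx$ occurs in the product of the rectangles $a_i\times nb$.

If $bx\le q$, saturation with $N=n$ and $L=q$ gives a member of the product of the $a_i\times b$ inside $n\times q$. Its size is $nbx$, as required.

If $bx>q$, apply the same argument to the projections $\mtx I-\mtx P_i$, with $L=mb-q>b(m-x)$. The product of the $(n-a_i)\times b$ then has a member $\delta\subseteq n\times L$. Dualize the corresponding representations of $\mathrm{GL}_n$ and multiply each factor by $\det^b$. This shows that $(mb-\delta_n,\dots,mb-\delta_1)$ occurs in the product of the $a_i\times b$. That diagram contains $n\times q$, and Lemma~\ref{lem:basic}(b) gives the required $\mu^i$.

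Taking unions of rows over all eigenspaces, by Lemma~\ref{lem:basic}(a), gives $R_m\ge\Psi$. This proves \eqref{eq:closed}.

\emph{Step 5: complete groups.}
With $m$ complete groups, $\Phi(\D)=R_m=\rho_m$. Since $\theta>0$, this equals $pq$ exactly when $bx^-\ge q$, which is \eqref{eq:threshold}. The condition requires $m\ge1/(\alpha\beta)$.

Now let $m=\lceil1/(\alpha\beta)\rceil+1$. The interval $[1/\beta,m\alpha]$ lies in $[1,m]$, and the ratio of its endpoints is at least $m/(m-1)$. For $j\ge1$ with $x_j\ne m$, we have $1\le x_j\le m-1$, so
\[
\frac{x_{j+1}}{x_j}=\frac{m}{x_j(m-x_j)}\le\frac m{m-1}.
\]
Also $m-x_j=m/x_{j+1}$. By \eqref{eq:sigma}, every gap of $\Sigma_m$ in $[1,m]$ therefore has endpoint ratio at most $m/(m-1)$. The closed interval cannot lie inside an open gap, so it meets $\Sigma_m$.

\section{Proof of Theorem \ref{thm:cut}}\label{app:cut}

We show by induction that the subtree of each $v\ne o$ has a flow with the given load that respects the tripled budgets and has $\lambda^v\subseteq a_v\times2b_v$. By transposition, it then also has one with $\lambda^v\subseteq2a_v\times b_v$.

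Write $(a,b)=(a_v,b_v)$. Call a diagram \emph{level} if it has at most $a$ rows and $\lambda_1-\lambda_a\le b$. If $\mu$ and $\nu$ are level, sort the numbers $\mu_i+\nu_{a+1-i}$, $i\in[a]$, into a diagram $\lambda$. It is the spectrum of a sum of two diagonal matrices, so $\lambda\in\mu*\nu$. The difference of any two of these numbers is a sum of two terms of opposite signs, each at most $b$ in absolute value. Hence $\lambda$ is level.

Call a node $u$ in the subtree \emph{large} if $a_u>a/2$ and $b_u>b/2$. The large nodes form a tree with root $v$. A child of a large node that is not large has, by induction, a flow whose top diagram lies inside $a\times b$. Give each large worker $w$ any diagram of size $r_w$ inside $a_w\times b_w$. All these diagrams are level. Merging them upward gives every large node $u$ a level diagram. It has at most $a<2a_u$ rows, and its width is at most
\[
r_u/a+b\le b_u+b<3b_u .
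\]
For $u=v$, the width is at most $2b$. This completes the induction.

Finally, apply the same construction at the master, with $(a,b)=(p,q)$. The bounds above still hold at every other node. The master gets a level diagram with at least $2pq$ cells. Its first row has length at least $2q$, so its $p$th row has length at least $q$. Shrink it to $p\times q$, and shrink the other diagrams from the root down by Lemma~\ref{lem:basic}(b). The load only decreases, so it remains routable.

\end{document}
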